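Claude

*Autonomous unpublished manuscript*

Article

# A Short Proof of a Sharper Concentration Inequality for Median-of-Mean Estimators

**Abstract:** The Median-of-Mean (MoM) estimator concentrates exponentially even when the data have only a finite variance. Teng, Li, Tian and Li stated that there exists a block size for which its tail at a prescribed level $t$ is at most $\exp(-0.0976nt^2/\sigma^2)$. In this paper, we prove their theorem in a few lines from a union bound and the central limit theorem. The proof covers all sufficiently large block sizes and every number of blocks, and it raises the constant to the optimal value $1/4$. We then give an explicit condition on the block size, with a proof that uses no limit theorem. Finally, we show that the inequality is false if the block size is read as arbitrary.

**Keywords:** concentration inequality; Median-of-Mean; union bound; optimal constant

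**MSC:** 60E15; 62G35

## 1. Introduction

Large datasets often contain a few extreme observations, and these can move the empirical mean far from its target. The Median-of-Mean (MoM) method limits their influence by averaging within $K$ blocks of size $B$ and reporting a median of the averages. It goes back to Refs. [1,2].

Its concentration has been studied in several ways. For example, Ref. [3] (Theorem 2) presented the standard proof by the inequalities of Chebyshev and Hoeffding; Ref. [4] (Lemma 4.1), following Hsu, replaced Hoeffding's inequality by a count of subsets; Refs. [5,6] studied the numerical constants of the method; Refs. [7,8] applied normal approximation to the block means.

The closest work is Ref. [9], whose main result (Theorem 1) is the following. For i.i.d. data with mean $\mu_0$ and finite variance $\sigma^2$, and for each $\delta\ge\delta_*:=\sqrt2/(\sqrt\pi-\sqrt2)\approx3.948$, there exist $B\in\mathbb N$ and $\varepsilon>0$ with $B\varepsilon^2\ge(2+\delta)\sigma^2$, and

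$$\mathbb P(|\mathrm{MoM}_K[\mu]-\mu_0|>t)\le\exp\left(-\frac{0.0976\,nt^2}{\sigma^2}\right),\qquad n=KB,\quad t=\sigma\sqrt{\frac{2+\delta}{B}}.\tag{1}$$

The argument there combines Chebyshev's inequality, a refined binomial tail estimate from Ref. [10], a Kullback–Leibler computation and an optimization over $\delta$. Its last step is incorrect (see Remark 4), and we know of no earlier valid proof.

The quantifier on $B$ matters. The theorem says that a suitable $B$ exists, and we prove this statement for the whole range of $\delta$, with a better constant and no extra assumption. However, the argument in Ref. [9] treats $B$ as arbitrary. **Under that reading, (1) is false for every $\delta\ge\delta_*$.** It is also false if $n$ is fixed before $\delta$. The block size must therefore be chosen after the distribution and $\delta$, as it is here.

The rest of the paper has three parts. We first give the short proof (see Section 2). We then obtain an explicit sufficient block size (see Section 3.1) and the weaker bound that holds for every block size (see Section 3.2). The counterexamples and the optimality of the constant are in Section 4.

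## 2. Variance-Dependent Median-of-Mean Estimator with Large Blocks

Throughout, $X_1,X_2,\ldots$ are i.i.d. with mean $\mu_0$ and variance $\sigma^2\in(0,\infty)$. Split the first $n=KB$ observations into $K$ consecutive blocks of size $B$, with means $\hat\mu_1,\ldots,\hat\mu_K$, and set

$$\mathrm{MoM}_K[\mu]=\mathrm{median}(\hat\mu_1,\ldots,\hat\mu_K).$$

Any convention for the median is allowed, provided that at least $K/2$ of the block means are no smaller than it and at least $K/2$ are no larger. For $\delta>0$, we write

$$x=\sqrt{2+\delta},\qquad t=\frac{\sigma x}{\sqrt B},\qquad\text{so that}\qquad \frac{nt^2}{\sigma^2}=Kx^2.$$

**Theorem 1.** *For every $\delta\ge1$, there exists $B_0$, depending only on $\delta$ and the distribution of $X_1$, such that for all $B\ge B_0$ and all $K\ge1$,*

$$\mathbb P(|\mathrm{MoM}_K[\mu]-\mu_0|>t)\le\exp\left(-\frac{nt^2}{4\sigma^2}\right).\tag{2}$$

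Since $\delta_*>1$ and $1/4>0.0976$, the theorem of Ref. [9] follows on taking $\varepsilon=t$. We state the counting step separately because it is used again in Section 3.1.

**Lemma 1.** *Let $p_\pm=\mathbb P(\pm(\hat\mu_1-\mu_0)>t)$ and $p=\max(p_+,p_-)$. Then*

$$\mathbb P(|\mathrm{MoM}_K[\mu]-\mu_0|>t)\le(4p)^{K/2}.$$

**Proof of Lemma 1.** On this event, some $m=\lceil K/2\rceil$ block means all lie above $\mu_0+t$ or all lie below $\mu_0-t$. We have $\binom Km\le2^{K-1}$, because a $K$-element set has $2^{K-1}$ subsets of each parity. By independence and the union bound, the probability is at most $2^{K-1}(p_+^m+p_-^m)\le2^Kp^{K/2}$. □

**Proof of Theorem 1.** Let $\varphi$ be the standard normal density. By the central limit theorem, $\sqrt B(\hat\mu_1-\mu_0)/\sigma$ converges in distribution to $N(0,1)$ as $B\to\infty$. Thus $p_+$ and $p_-$ both tend to

$$\int_x^\infty\varphi(y)\,dy\le\int_x^\infty\frac yx\,\varphi(y)\,dy=\frac{e^{-x^2/2}}{x\sqrt{2\pi}}<\frac14e^{-x^2/2},$$

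where we used $2\pi x^2\ge6\pi>16$. Hence $4p\le e^{-x^2/2}$ for all $B$ from some $B_0$ on. Since $p$ does not involve $K$, neither does $B_0$. Lemma 1 now gives the bound $e^{-Kx^2/4}$, which is (2). □

**Remark 1.** *Both ingredients are standard. Lemma 1 is the counting argument of Lemma 4.1 in Ref. [4], written as a union bound with the two tails kept apart. Normal approximation of the block means is the idea behind Refs. [7,8]. The observation here is that together they give (1), with no binomial tail theorem, divergence computation, rate of convergence or optimization.*

**Remark 2.** *The usual short proofs cannot give (1). Hoeffding's inequality for the $K$ block indicators never yields a bound below $e^{-K/2}$, whereas the right side of (1) is at most $e^{-0.58K}$. Arguments that use only the mean and variance of each block are ruled out by Theorem 4(i). The constant $1/\pi$ in Theorem 2.1 of Ref. [8] concerns the different regime $nt^2/\sigma^2=o(K)$.*

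## 3. Finite-Sample Versions

The threshold $B_0$ above is not explicit. This section gives two bounds whose hypotheses can be checked for a given $B$.

### 3.1. Concentration for Variance-Dependent MoM with an Explicit Block Size

The central limit theorem is not needed for (1). Truncation and Bernstein's classical exponential moment argument give a second proof from first principles.

**Theorem 2.** *Let $\delta\ge3.9$. The condition*

$$B\,\mathbb P\left(|X_1-\mu_0|>\frac{\sigma\sqrt B}{3x}\right)\le\frac{e^{-x^2/5}}{50}\tag{3}$$

*holds for all sufficiently large $B$. Whenever it holds, we have, for all $K\ge1$,*

$$\mathbb P(|\mathrm{MoM}_K[\mu]-\mu_0|>t)\le\exp\left(-\frac{nt^2}{10\sigma^2}\right).$$

**Proof of Theorem 2.** Put $\xi_i=(X_i-\mu_0)/\sigma$. The left side of (3) is at most $9x^2\,\mathbb E[\xi_1^2\mathbf 1(|\xi_1|>\sqrt B/(3x))]$, which tends to zero because $\mathbb E\xi_1^2<\infty$.

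Now assume (3), and let $U_i=0.9x\xi_i/\sqrt B$ and $V_i=\min(U_i,0.3)$. For $v\le0.3$, we have $e^v\le1+v+\frac59v^2$. This follows from $e^v\le1+v+v^2/2$ when $v\le0$, and from the exponential series and $k!\ge2\cdot3^{k-2}$ $(k\ge2)$ when $v>0$. Since $\mathbb EV_i\le0$ and $\mathbb EV_i^2\le0.81x^2/B$, we obtain $\mathbb Ee^{V_i}\le e^{0.45x^2/B}$.

If $\hat\mu_1-\mu_0>t$, then either $U_i>0.3$ for some $i\le B$, or $\sum_{i\le B}V_i>0.9x^2$. By (3) and Markov's inequality,

$$p_+\le\frac{e^{-x^2/5}}{50}+e^{-0.9x^2+0.45x^2}=e^{-x^2/5}\left(0.02+e^{-x^2/4}\right)\le\frac14e^{-x^2/5},$$

because $x^2\ge5.9$ and $e^{-1.475}<0.23$. Replacing $\xi_i$ by $-\xi_i$ gives the same bound for $p_-$. Lemma 1 then yields $e^{-Kx^2/10}$. □

**Remark 3.** *If $|X_1-\mu_0|\le M\sigma$ almost surely, then (3), and hence (1), holds for every $B\ge9(2+\delta)M^2$.*

### 3.2. Concentration for Variance-Dependent MoM with an Arbitrary Block Size

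Before its last step, the argument in Ref. [9] reaches inequality (4) below for $\delta\ge\delta_*$. This bound is a form of the classical estimate for a median of independent trials (see Refs. [2,5,6]). Merging the usual Chebyshev and Chernoff steps reduces its proof to one application of Markov's inequality.

**Theorem 3.** *Let $\rho(\delta)=4(1+\delta)/(2+\delta)^2$. For all $\delta>0$ and all $B,K\ge1$,*

$$\mathbb P(|\mathrm{MoM}_K[\mu]-\mu_0|>t)\le\rho(\delta)^{K/2}=\left(1+\frac{\delta^2}{4+4\delta}\right)^{-K/2}.\tag{4}$$

**Proof of Theorem 3.** Consider

$$W=\prod_{\ell=1}^K\left(1+\frac{\delta(\hat\mu_\ell-\mu_0)^2}{t^2}\right).$$

The factors are independent, are at least $1$, and have mean $(2+2\delta)/(2+\delta)$. On the event in (4), at least $K/2$ of them exceed $1+\delta$. Its probability is therefore at most $(1+\delta)^{-K/2}\,\mathbb EW=\rho(\delta)^{K/2}$. □

**Remark 4.** *With $g(\delta)=\ln\rho(\delta)/(2+\delta)$, the right side of (4) equals $\exp\big(g(\delta)nt^2/(2\sigma^2)\big)$. Ref. [9] passes to (1) by asserting that $g$ is decreasing and computing $g(\delta_*)\approx-0.0976$. This drops the factor $1/2$. Moreover, $g$ is not decreasing, since it is negative and tends to $0$. An improvement over the Hoeffding constant $1/27$ does survive: at $\delta=6$, inequality (4) gives the constant $\frac1{16}\ln\frac{16}7\approx1/19.35$, the value recorded in Ref. [6].*

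## 4. Lower Bounds for Variance-Dependent MoM

We now show that $B_0$ must depend on both the distribution and $\delta$, even for the weaker inequality (1), and that the constant in Theorem 1 cannot be increased.

**Theorem 4.** *The following statements hold.*

*(i) For every $\delta\ge3$ and every $B\ge1$, there is a Bernoulli distribution for which (1) fails for all sufficiently large $K$.*

*(ii) For the standard exponential distribution, (1) fails for every $K$ whenever $2+\delta\ge144B$. In particular, if $\delta\ge144n$, it fails for every factorization $n=KB$.*

*(iii) Let $c>1/4$ and let the data be normal. For all sufficiently large $\delta$ and every $B$, inequality (2) with $c$ in place of $1/4$ fails for all sufficiently large $K$.*

**Proof of Theorem 4.** If exactly $r=\lfloor K/2\rfloor+1$ block means exceed $\mu_0+t$, then so does the median. This event has probability $\binom Kr p_+^r(1-p_+)^{K-r}$, and $\binom Kr^{1/K}\to2$ by Stirling's formula. Thus, for fixed $B$ and $\delta$,

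$$\liminf_{K\to\infty}\mathbb P(|\mathrm{MoM}_K[\mu]-\mu_0|>t)^{1/K}\ge\sqrt{4p_+(1-p_+)}.\tag{5}$$

(i) Put $\lambda=1/(x^2+2)$ and take $X_1\sim\mathrm{Bernoulli}(\lambda/B)$. Then $\mu_0=\lambda/B$ and $\sigma^2<\lambda/B$, so

$$Bt<\sqrt{\lambda x^2}=\sqrt{1-2\lambda}<1-\lambda.$$

Hence $0<\mu_0+t<1/B$, and a block mean exceeds $\mu_0+t$ exactly when the block contains a $1$. It follows that $p_+=1-(1-\lambda/B)^B$, and

$$\frac12>\lambda\ge p_+\ge1-e^{-\lambda}\ge\frac{\lambda}{1+\lambda}=\frac1{x^2+3}.$$

Using $x^2\ge5$ and then $y\le e^{y/e}$ with $y=x^2/2$, we obtain

$$4p_+(1-p_+)\ge\frac{4(x^2+2)}{(x^2+3)^2}\ge\frac4{x^2+5}\ge\frac2{x^2}\ge e^{-x^2/(2e)}.\tag{6}$$

The right side of (5) is therefore at least $e^{-x^2/(4e)}$. Since $1/(4e)<0.092$, this exceeds $e^{-0.0976x^2}$, the $K$-th root of the bound in (1).

(ii) Here $\mu_0=\sigma=1$ and $t\ge12$, so $1+t<0.0976t^2$. The median exceeds $1+t$ whenever all $n$ observations do. This has probability $e^{-n(1+t)}>e^{-0.0976nt^2}$.

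(iii) For every $B$, we have $\varphi(x+1)\le p_+=\int_x^\infty\varphi(y)\,dy\le1/2$. The right side of (5) is then at least $(2/\pi)^{1/4}e^{-(x+1)^2/4}$, which exceeds $e^{-cx^2}$ for all sufficiently large $x$. □

**Remark 5.** *The second expression in (6) equals $\rho(\delta+3)$. Thus, for $\delta\ge3$ and any fixed block size, no bound valid for all distributions can replace $\rho(\delta)$ in (4) by a number below $\rho(\delta+3)$.*

## 5. Conclusions

A union bound and one Gaussian tail estimate prove the main theorem of Ref. [9] for all sufficiently large blocks, uniformly in the number of blocks and with the optimal constant $1/4$. The required block size necessarily depends on the distribution and on $\delta$, and (3) is an explicit sufficient condition for the original inequality. Applications that need a distribution-free bound at a prescribed block size should use (4) in place of (1).
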